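\documentclass[letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{parskip}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\floatname{algorithm}{Template}

\begin{document}

\begin{center}
{\Large A Short Convergence Proof for Projection-Free Adaptive Gradients}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The AdaSFW algorithm of Combettes, Spiegel, and Pokutta replaces the projection in AdaGrad with $K$ Frank-Wolfe steps on a noisy quadratic model. Its analysis follows the noisy model and then corrects for the noise by estimating how far the inner loop has traveled. We give a shorter proof of its $\mathcal{O}(1/t)$ rate that needs no such estimate. The inner loop is handled by a single one-line inequality: an exact line search on the noisy model is a nearly exact line search on the true model. The proof covers the original parameters, improves the constant, and shows that the decaying bound on the step-sizes can be dropped.
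\end{abstract}

\section{Introduction}

Let $\C\subset\R^n$ be compact and convex, and let $f_1,\ldots,f_m\colon\R^n\to\R$ be smooth and convex. We study the problem
\begin{align}
 \min_{x\in\C}\left\{f(x)\coloneqq\frac1m\sum_{i=1}^mf_i(x)\right\}\label{pb}
\end{align}
when $f$ is accessed through sampled gradients and $\C$ through linear minimization. The basic method for~\eqref{pb} in this model is the stochastic version (SFW) of the algorithm of \citet{fw56}. It attains the rate $\mathcal{O}(1/t)$ with batches of size $\Theta(t^2)$ \citep{hazan16}.

\citet{csp20} combined SFW with the entry-wise step-sizes of AdaGrad \citep{duchi11,mcmahan10}. Like conditional gradient sliding \citep{lan16}, their algorithm AdaSFW runs Frank-Wolfe on a quadratic subproblem, but it stops after a fixed number $K$ of steps. Their main result (Theorem~3.1 there) is that, when the inner step-sizes are capped at $2/(t+2)$,
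\begin{align}
 \E[f(x_t)]-\min_\C f\leq\frac{2LD^2(K+1+\kappa)}{t+1}.\label{old}
\end{align}
Here $L$ is the smoothness constant, $D$ is the diameter of $\C$, and $\kappa$ bounds the condition number of the adaptive metric. The rate is also reported in the monograph of \citet[Section~4.1.7]{braun22}, and we know of no proof other than the original one. That proof uses the cap to keep $x_{t+1}$ close to $x_t$, so that the gradient error can do little harm. Recent analyses of related methods also protect against errors by shortening the update: \citet{hu26} reduces the step-size according to a known error level, and \citet{nandhan26} rescale an update built from several oracle calls to the length of one Frank-Wolfe step.

Our argument borrows from the analysis of projected methods instead. It uses the three-point inequality for proximal steps \citep{chen93} and absorbs the gradient error into the resulting quadratic term. This is a standard device in stochastic approximation; see \citet{lan12} and \citet{ghadimi16}. The usual three-point inequality requires an exact minimizer, and AdaSFW does not minimize its model over $\C$. However, each inner step does minimize the model exactly over a \emph{segment}, and we apply the device there.

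\paragraph{Contributions.} We prove~\eqref{old} from first principles, with one inequality in place of the original analysis of the inner loop. The same proof replaces $K$ with $K/4$ and allows any cap between $2/(t+2)$ and $1$. It also gives the nonconvex and variance-reduced guarantees of \citet[Theorems~3.3 and~3.5]{csp20} in a few more lines.

\paragraph{Outline.} Section~\ref{sec:prelim} fixes the notation and recalls the algorithm. Section~\ref{sec:main} explains the idea and states the results, and Section~\ref{sec:final} comments on their scope. The proofs are in Appendix~\ref{apx}; the whole proof of the main theorem is in Appendices~\ref{apx:algo}--\ref{apx:sfw}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation and definitions}

We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_H^2\coloneqq\langle x,Hx\rangle$ for positive definite $H$. Let $D>0$ be the diameter of $\C$, let $G\coloneqq\max_i\max_{x\in\C}\|\nabla f_i(x)\|$, and let $L>0$ be a common Lipschitz constant of the $\nabla f_i$ on $\C$. Except in Theorem~\ref{th:svrf}, smoothness enters only through
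\begin{align}
 f(y)\leq f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2\qquad(x,y\in\C).\label{smooth}
\end{align}
The duality gap at $x\in\C$ is $g(x)\coloneqq\max_{w\in\C}\langle\nabla f(x),x-w\rangle$. For convex $f$, taking $w$ to be a minimizer shows that $g(x)\geq f(x)-\min_\C f$.

\subsection{The algorithm}

Template~\ref{adafw} is the method of \citet{csp20}. Given an estimator $\tilde\nabla f(x_t)$ of the gradient, its inner loop works on the \emph{noisy model}
\begin{align*}
 Q_t(y)\coloneqq f(x_t)+\langle\tilde\nabla f(x_t),y-x_t\rangle+\frac1{2\eta_t}\|y-x_t\|_{H_t}^2.
\end{align*}
The matrix $H_t$ may depend on all samples drawn so far, including the current ones. We omit the index $t$ from the inner variables.

\begin{algorithm}[h]
\caption{Frank-Wolfe with adaptive gradients \citep{csp20}}
\label{adafw}
\begin{algorithmic}[1]
\REQUIRE $x_0\in\C$, an integer $K\geq1$, bounds $0<\lambda_t^-\leq\lambda_{t+1}^-\leq\lambda_{t+1}^+\leq\lambda_t^+$, learning rates $\eta_t>0$, caps $\gamma_t\in[0,1]$.
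\FOR{$t=0$ \textbf{to} $T-1$}
\STATE Form $\tilde\nabla f(x_t)$ and a diagonal matrix $H_t$ with diagonal entries in $[\lambda_t^-,\lambda_t^+]$
\STATE $y_0\leftarrow x_t$
\FOR{$k=0$ \textbf{to} $K-1$}
\STATE $v_k\leftarrow\argmin_{v\in\C}\langle\nabla Q_t(y_k),v\rangle$\label{lmo}
\STATE $\theta_k\leftarrow\min\left\{\eta_t\dfrac{\langle\nabla Q_t(y_k),y_k-v_k\rangle}{\|y_k-v_k\|_{H_t}^2},\gamma_t\right\}$, or $\theta_k\leftarrow0$ if $v_k=y_k$\label{step}
\STATE $y_{k+1}\leftarrow y_k+\theta_k(v_k-y_k)$
\ENDFOR
\STATE $x_{t+1}\leftarrow y_K$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Line~\ref{step} is an exact line search. Indeed, the first argument of the minimum is the minimizer of the convex parabola $\theta\mapsto Q_t(y_k+\theta(v_k-y_k))$, and it is nonnegative by Line~\ref{lmo}. Thus,
\begin{align}
 y_{k+1}\text{ minimizes }Q_t\text{ over }\mathcal{S}_k\coloneqq\{y_k+\theta(v_k-y_k)\mid0\leq\theta\leq\gamma_t\}\subset\C.\label{segment}
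\end{align}
As in the original theorem, we take $\eta_t=\lambda_t^-/L$ and put $\kappa\coloneqq\lambda_0^+/\lambda_0^-$. Since $\lambda_t^+/\lambda_t^-\leq\kappa$, this gives
\begin{align}
 L\|\cdot\|^2\leq\frac1{\eta_t}\|\cdot\|_{H_t}^2\leq\kappa L\|\cdot\|^2.\label{metric}
\end{align}
The gradient error is denoted by $e_t\coloneqq\nabla f(x_t)-\tilde\nabla f(x_t)$, and $\sigma_t\coloneqq(\E[\|e_t\|^2])^{1/2}\geq\E[\|e_t\|]$.

\section{Convergence of Frank-Wolfe with adaptive gradients}
\label{sec:main}

\subsection{Our approach}

The original proof treats the inner loop in three stages. It first shows that $Q_t$ decreases. Since $Q_t$ need not lie above $f$, it then passes to $f$ at the cost of a term $\langle e_t,x_{t+1}-x_t\rangle$. Finally, it unrolls the loop to prove $\|x_{t+1}-x_t\|\leq KD\gamma_t$ \citep[Lemmas~D.1--D.2]{csp20}. The resulting error $KD\gamma_t\|e_t\|$ is small enough only because the cap decays.

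We measure progress in the \emph{true model}
\begin{align*}
 P_t(y)\coloneqq f(x_t)+\langle\nabla f(x_t),y-x_t\rangle+\frac1{2\eta_t}\|y-x_t\|_{H_t}^2,
\end{align*}
which does lie above $f$ on $\C$, by~\eqref{smooth} and~\eqref{metric}. The two models differ by a linear function of slope $e_t$. Start at the minimizer of $Q_t$ on a segment and move a distance $r$ within the segment. Then $P_t$ decreases by at most
\begin{align*}
 \|e_t\|r-\frac L2r^2\leq\frac{\|e_t\|^2}{2L},
\end{align*}
and the right-hand side does not involve $r$. Up to this error, the first inner step is therefore as good as an SFW step, and each later one is as good as not moving. There is no displacement to estimate and no correction to make when passing to $f$. What remains is the usual analysis of SFW \citep{jaggi13,hazan16}.

\subsection{SFW with adaptive gradients}

AdaSFW is Template~\ref{adafw} with $\tilde\nabla f(x_t)=(1/b_t)\sum_{j=1}^{b_t}\nabla f_{i_j}(x_t)$, where the indices are drawn independently and uniformly from $\{1,\ldots,m\}$ at each iteration. The case $\gamma_t=2/(t+2)$ of the following theorem implies~\eqref{old} under its original hypotheses.

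\begin{theorem}
\label{th:main}
Run AdaSFW with $\eta_t=\lambda_t^-/L$, batch-sizes $b_t\geq(G(t+2)/(LD))^2$, and any caps $\gamma_t\in[2/(t+2),1]$. For $1\leq t\leq T$, the iterates satisfy
\begin{align}
 \E[f(x_t)]-\min_\C f\leq\frac{2LD^2(K/4+1+\kappa)}{t+2}.\label{new}
\end{align}
\end{theorem}

\begin{remark}
The choice $\gamma_t=1$, which only enforces feasibility, is the one made in the experiments of \citet[Section~3.6]{csp20}, and it lies outside their theorem. Those experiments also tune $\eta_t$ and leave $H_t$ unclipped; we do not analyze these two changes.
\end{remark}

Our treatment of the inner loop does not use convexity of $f$, so it also yields \citet[Theorem~3.3]{csp20}. For a fixed horizon, $K$ improves to $K/2$ and the cap is again unnecessary.

\begin{theorem}
\label{th:ncvx}
Allow the $f_i$ to be nonconvex and run AdaSFW with $\eta_t=\lambda_t^-/L$. Put $\Delta\coloneqq f(x_0)-\min_\C f$, and let $X_t$ be the iterate with a uniformly random index in $\{0,\ldots,t\}$.

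(i) If $b_t\geq(G/(LD))^2T$ and $\gamma_t\in[1/\sqrt T,1]$, then
\begin{align*}
 \E[g(X_{T-1})]\leq\frac{\Delta+LD^2(K/2+1+\kappa/2)}{\sqrt T}.
\end{align*}
(ii) If $b_t\geq(G/(LD))^2(t+1)$ and $\gamma_t=(t+1)^{-1/2-\nu}$ with $0<\nu<1/2$, then for $0\leq t<T$,
\begin{align*}
 \E[g(X_t)]\leq\frac{\Delta+LD^2(K+1+\kappa/2)\sum_{j\geq1}j^{-1-\nu}}{(t+1)^{1/2-\nu}}.
\end{align*}
\end{theorem}

\subsection{SVRF with adaptive gradients}

AdaSVRF is Template~\ref{adafw} with the variance-reduced estimator
\begin{align*}
 \tilde\nabla f(x_t)=\nabla f(x_s)+\frac1{b_t}\sum_{j=1}^{b_t}\big(\nabla f_{i_j}(x_t)-\nabla f_{i_j}(x_s)\big),
\end{align*}
where the snapshot time $s$ is the largest element of $\{2^\ell-1\mid\ell=0,1,\ldots\}$ not exceeding $t$. The next statement is \citet[Theorem~3.5]{csp20} with $K/4$ for $K$ and a free cap. Its proof, like theirs, uses cocoercivity of the $\nabla f_i$, so we state the smoothness assumption on all of $\R^n$.

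\begin{theorem}
\label{th:svrf}
Let each $f_i$ be convex with $L$-Lipschitz gradient on $\R^n$. Run AdaSVRF with $\eta_t=\lambda_t^-/L$, $b_t\geq24(K/4+1+\kappa)(t+2)$, and any caps $\gamma_t\in[2/(t+2),1]$. Then~\eqref{new} holds for $1\leq t\leq T$.
\end{theorem}

\section{Final remarks}
\label{sec:final}

In Theorem~\ref{th:main}, the curvature of the model is enough to control the noise in the inner loop. The proof never uses that $H_t$ is diagonal, and it uses the Frank-Wolfe direction only at the first inner step. Each later step may minimize $Q_t$ over any closed convex subset of $\C$ containing the current point. The bound~\eqref{new} therefore persists if these steps are replaced with away or pairwise steps with exact line search, or with fully corrective steps. We have not revisited the constant batch-size variant AdaCSFW, whose analysis measures the gradient error in a different norm.

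\appendix

\section{Proofs}
\label{apx}

\subsection{The algorithm}
\label{apx:algo}

The following lemma is deterministic and holds for any gradient estimator.

\begin{lemma}
\label{lem}
In Template~\ref{adafw} with $\eta_t=\lambda_t^-/L$, every $\gamma\in[0,\gamma_t]$ satisfies
\begin{align*}
 f(x_{t+1})\leq f(x_t)-\gamma g(x_t)+\gamma D\|e_t\|+\frac{\kappa LD^2}2\gamma^2+\frac{K\|e_t\|^2}{2L}.
\end{align*}
\end{lemma}

\begin{proof}
Let $z\in\mathcal{S}_k$ and $d\coloneqq y_{k+1}-z$. First-order optimality in~\eqref{segment} gives $\langle\nabla Q_t(y_{k+1}),d\rangle\leq0$. Expanding the quadratic $P_t$ at $y_{k+1}$ and using $\nabla P_t=\nabla Q_t+e_t$ and~\eqref{metric}, we get
\begin{align}
 P_t(y_{k+1})-P_t(z)
 =\langle\nabla P_t(y_{k+1}),d\rangle-\frac{\|d\|_{H_t}^2}{2\eta_t}
 \leq\langle e_t,d\rangle-\frac L2\|d\|^2
 \leq\frac{\|e_t\|^2}{2L}.\label{key}
\end{align}
Sum over $k$, with $z=x_t+\gamma(v_0-x_t)$ for $k=0$ and $z=y_k$ for $k\geq1$. Since $f(x_{t+1})\leq P_t(y_K)$,
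\begin{align*}
 f(x_{t+1})-\frac{K\|e_t\|^2}{2L}
 &\leq P_t(x_t+\gamma(v_0-x_t))\\
 &\leq f(x_t)+\gamma\langle\nabla f(x_t),v_0-x_t\rangle+\frac{\kappa LD^2}2\gamma^2.
\end{align*}
Finally, $v_0$ minimizes $\langle\tilde\nabla f(x_t),\cdot\rangle$ over $\C$. So if $w\in\C$ attains $g(x_t)$, then
\[
 \langle\nabla f(x_t),v_0-x_t\rangle+g(x_t)=\langle\nabla f(x_t),v_0-w\rangle\leq\langle e_t,v_0-w\rangle\leq D\|e_t\|.\qedhere
\]
\end{proof}

\subsection{SFW with adaptive gradients}
\label{apx:sfw}

Write $\varepsilon_t\coloneqq\E[f(x_t)]-\min_\C f$ and $B\coloneqq2LD^2(K/4+1+\kappa)$.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Given the past, $e_t$ is an average of $b_t$ independent centered vectors, each with second moment at most $G^2$. Hence $\sigma_t\leq G/\sqrt{b_t}\leq LD/(t+2)$. Take expectations in Lemma~\ref{lem} with $\gamma=2/(t+2)$. As $\E[g(x_t)]\geq\varepsilon_t$,
\begin{align}
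 \varepsilon_{t+1}
 \leq\frac t{t+2}\varepsilon_t+\frac{LD^2(2+2\kappa+K/2)}{(t+2)^2}
 =\frac t{t+2}\varepsilon_t+\frac B{(t+2)^2}.\label{rec}
\end{align}
Thus $\varepsilon_1\leq B/4\leq B/3$, and $\varepsilon_t\leq B/(t+2)$ implies $\varepsilon_{t+1}\leq B(t+1)/(t+2)^2\leq B/(t+3)$.
\end{proof}

\subsection{Nonconvex objectives}

\begin{proof}[Proof of Theorem~\ref{th:ncvx}]
Neither Lemma~\ref{lem} nor the bound $\sigma_t\leq G/\sqrt{b_t}$ uses convexity of the $f_i$.

(i) Here $\sigma_t\leq LD/\sqrt T$, so Lemma~\ref{lem} with $\gamma=1/\sqrt T$ gives
\begin{align*}
 \frac{\E[g(x_t)]}{\sqrt T}\leq\varepsilon_t-\varepsilon_{t+1}+\frac{LD^2(K/2+1+\kappa/2)}T.
\end{align*}
Sum over $0\leq t<T$ and divide by $\sqrt T$.

(ii) The bounds $\sigma_t^2\leq L^2D^2/(t+1)$ are not summable, so in this case we use the cap, as the original proof does. In~\eqref{key} we have $\langle e_t,d\rangle\leq\gamma_tD\|e_t\|$, because $\mathcal{S}_k$ has length at most $\gamma_tD$. The last term of Lemma~\ref{lem} may therefore be replaced with $K\gamma_tD\|e_t\|$. At iteration $j$, the choice $\gamma=\gamma_j$ then gives
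\begin{align*}
 \gamma_j\E[g(x_j)]\leq\varepsilon_j-\varepsilon_{j+1}+\frac{LD^2(K+1+\kappa/2)}{(j+1)^{1+\nu}}.
\end{align*}
Sum over $0\leq j\leq t$, use $\gamma_j\geq\gamma_t$ and $g\geq0$, and divide by $(t+1)\gamma_t=(t+1)^{1/2-\nu}$.
\end{proof}

\subsection{SVRF with adaptive gradients}

The variance estimate and the induction below follow \citet{hazan16} and \citet{csp20}.

\begin{proof}[Proof of Theorem~\ref{th:svrf}]
A convex function $h$ with $L$-Lipschitz gradient on $\R^n$ satisfies
\begin{align*}
 \|\nabla h(x)-\nabla h(y)\|^2\leq2L\big(h(x)-h(y)-\langle\nabla h(y),x-y\rangle\big)
\end{align*}
for all $x,y$ \citep[Theorem~2.1.5]{nesterov04}. Apply this to each $f_i$ with $x\in\C$ and $y=x^*\in\argmin_\C f$. Since $\langle\nabla f(x^*),x-x^*\rangle\geq0$,
\begin{align*}
 \frac1m\sum_{i=1}^m\|\nabla f_i(x)-\nabla f_i(x^*)\|^2\leq2L(f(x)-f(x^*)).
\end{align*}
Bounding the conditional variance by the second moment and using $\|u-u'\|^2\leq2\|u\|^2+2\|u'\|^2$, we obtain
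\begin{align*}
 \sigma_t^2\leq\frac1{b_t}\E\left[\frac1m\sum_{i=1}^m\|\nabla f_i(x_t)-\nabla f_i(x_s)\|^2\right]\leq\frac{4L}{b_t}(\varepsilon_t+\varepsilon_s).
\end{align*}
The recursion~\eqref{rec} holds whenever $\sigma_t\leq LD/(t+2)$. As $\sigma_0=0$, it gives $\varepsilon_1\leq B/3$. Let $t\geq1$ and assume $\varepsilon_j\leq B/(j+2)$ for $1\leq j\leq t$. The snapshot time satisfies $1\leq s\leq t\leq2s$, so $\varepsilon_t+\varepsilon_s\leq3B/(t+2)$ and
\begin{align*}
 \sigma_t^2\leq\frac{12LB}{b_t(t+2)}\leq\left(\frac{LD}{t+2}\right)^2.
\end{align*}
Hence~\eqref{rec} applies and yields $\varepsilon_{t+1}\leq B/(t+3)$.
\end{proof}

\end{document}
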